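# AN EXACT PARAMETER CRITERION FOR A SELF-ADAPTIVE INERTIAL ALGORITHM FOR JOINTLY DEMICLOSED SPLIT NULL POINT AND COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang proved strong convergence of a self-adaptive inertial algorithm for a split null point problem constrained by infinitely many strict pseudo-contractions and multivalued demicontractive mappings with the endpoint condition. They keep the resolvent parameters, step factors and relaxation weights away from zero. For the same algorithm, under upper bounds on the steps and the inertia, we replace all these lower bounds by one explicit condition. We also require demiclosedness only of the system as a whole. If the relaxation parameter of the multivalued step stays away from zero, the condition is necessary as well as sufficient for strong convergence on all such problems, with no regularity assumed of the parameter sequences. For individually demiclosed mappings, we obtain exact conditions for power-law parameters and for the case in which a single step or relaxation sequence is freed.

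**Keywords.** Demicontractive mapping; Joint demiclosedness; Necessary and sufficient condition; Split null point problem; Viscosity method.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 90C25.

## 1. Introduction

All Hilbert spaces below are real, $\mathbb N=\{1,2,\dots\}$, and $I$ is the identity. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For a nonempty closed convex set $C$, we write $P_C$ for its projection, $N_C$ for its normal cone, and $CB(C)$ for its nonempty closed bounded subsets, with the Pompeiu–Hausdorff metric $d_H$. A multivalued mapping $S$ has the fixed point set $F(S)=\{p:p\in Sp\}$. The *endpoint condition* means that $Sp=\{p\}$ on $F(S)$.

Consider maximal monotone operators $B_1,B_2$ on Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$. The split null point problem asks for an element of
$$\Gamma=\{x\in B_1^{-1}0: Ax\in B_2^{-1}0\}.\tag{1.1}$$
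With $J^B_\lambda=(I+\lambda B)^{-1}$, Byrne et al. [1] obtained strong convergence of
$$x_{n+1}=\vartheta_nu+(1-\vartheta_n)J^{B_1}_\lambda\big(x_n-\gamma A^*(I-J^{B_2}_\lambda)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2.\tag{1.2}$$

Suantai and Jailoka [2] made the stepsize independent of $\|A\|$ and added a multivalued demicontractive constraint. Chen and Wang [3] then treated infinitely many such mappings $S_i$, together with strict pseudo-contractions $T_i$, by means of
$$\begin{cases}
v_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=J^{B_1}_{\lambda_n}(v_n-\gamma_nA^*r_n),\qquad r_n=(I-J^{B_2}_{\lambda_n})Av_n,\\
u_n=(1-\delta_n)y_n+\delta_n\sum_{i=1}^n\alpha_{n,i}z_{n,i},\qquad z_{n,i}\in S_iy_n,\\
x_{n+1}=\vartheta_nf(x_n)+(1-\vartheta_n)[(1-\beta_n)u_n+\beta_nW_nu_n].
\end{cases}\tag{1.3}$$
Here $f$ is a contraction, $W_n$ is built from $T_1,\dots,T_n$, and $\gamma_n=\xi_n\|r_n\|^2/\|A^*r_n\|^2$, with $\gamma_n=1$ if $r_n=0$. Their theorem assumes, among other things, that every $I-S_i$ is demiclosed at zero, that the demicontractivity constants have supremum less than one, and that
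$$\{\lambda_n\},\ \{\xi_n\},\ \{\delta_n\},\ \{\beta_n\}\ \text{and each }\{\alpha_{n,i}\}_n\ \text{have positive lower limits.}\tag{1.4}$$

Further schemes of this kind appear in [4, 5]. The recent viscosity theorem for $W$-mappings in [6] also keeps the resolvent parameters away from zero. For related algorithms, lower bounds like (1.4) have been relaxed in two ways. One can compare $\vartheta_n$ termwise with the other parameters, as has been done for the Halpern-type proximal point algorithm [7]. One can also visit the constraints intermittently, with bounded gaps [8]. Slowly growing gaps occur in the quasi-cyclic convergence theory for unanchored iterations [9].

We determine what (1.3) actually requires. The three parts of the algorithm act with the weights
$$\xi_n\min\{1,\lambda_n^2\},\qquad \delta_n\alpha_{n,i}\quad(i\in\mathbb N),\qquad \beta_n.\tag{1.5}$$
For each such sequence $w$, let $\ell_n$ be the least positive integer $\ell$ with $\ell\sum_{|j-n|\le\ell}w_j\ge1$. Our condition is that $\sum\vartheta_n=\infty$ and that $\min\{1,\ell_n\sum_{|j-n|\le\ell_n}\vartheta_j\}$ tends to zero in an averaged sense. It allows vanishing parameters and unbounded gaps simultaneously.

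Theorem 3.1 shows that this condition is sufficient under weaker hypotheses on the mappings than those of [3]. It also shows that the condition is necessary for this larger class of problems when $\liminf\delta_n>0$. The endpoint condition and the inertial safeguard of [3] are retained. Theorem 3.2 and Corollary 3.1 give exact results for individually demiclosed mappings, although they do not characterize all parameter sequences for that smaller class.

The length $\ell_n$ is a discrete form of Otelbaev's averaging function, which is used in spectral criteria of Molchanov type [10]. The distinction between $\lambda_n^2$ for monotone operators and $\lambda_n$ for subdifferentials, which reappears in Section 4, goes back to Brézis and Lions [11].

## 2. Preliminaries

Let $C\subset H_1$ be nonempty, closed and convex.

**Definition 2.1.** Let $t,\kappa\in[0,1)$, $T:C\to C$ and $S:C\to CB(C)$.

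(i) $T$ is *$t$-strictly pseudo-contractive* if, for all $x,y\in C$,
$$\|Tx-Ty\|^2\le\|x-y\|^2+t\|(I-T)x-(I-T)y\|^2.$$

(ii) $S$ is *$\kappa$-demicontractive* if $F(S)\neq\emptyset$ and, for all $x\in C$ and $p\in F(S)$,
$$d_H(Sx,Sp)^2\le\|x-p\|^2+\kappa\, d(x,Sx)^2.$$

(iii) $I-S$ is *demiclosed at zero* if $y_k\rightharpoonup p$ and $d(y_k,Sy_k)\to0$ imply $p\in F(S)$.

We use the following standard facts. In case (i), $tI+(1-t)T$ is nonexpansive. In case (ii), $F(S)$ is closed and convex under the endpoint condition [2]. Resolvents are firmly nonexpansive, and $I-U$ is demiclosed at zero for every nonexpansive $U$ [12].

Put $\Omega=\Gamma\cap\bigcap_iF(S_i)\cap\bigcap_iF(T_i)$. The *residuals* of the problem are the Lipschitz functions $R_0,R_{S_i},R_{T_i}$ on $H_1$, where
$$R_0(x)=\|x-J_1^{B_1}x\|+\|(I-J^{B_2}_1)Ax\|,\qquad R_S(x)=\inf_{y\in C,\ z\in Sy}\big(\|x-y\|+\|y-z\|\big).$$

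**Definition 2.2.** The problem is *jointly demiclosed* if $p\in\Omega$ whenever $p_k\rightharpoonup p$ and $R(p_k)\to0$ for every residual $R$. It is *individually demiclosed* if every $I-S_i$ is demiclosed at zero.

For strict pseudo-contractions $T_i$, the facts above show that individual demiclosedness implies joint demiclosedness. Joint demiclosedness also holds, for instance, if $J_1^{B_1}$ is compact and the $S_i$ are $d_H$-continuous.

**Lemma 2.1.** *If $B$ is maximal monotone, then $\min\{1,\lambda\}\|x-J_1^Bx\|\le\|x-J^B_\lambda x\|$.*

*Proof.* Let $a=x-J_1^Bx$ and $b=x-J_\lambda^Bx$. Monotonicity gives $\langle\lambda a-b,b-a\rangle\ge0$. Hence $(\|b\|-\|a\|)(\|b\|-\lambda\|a\|)\le0$. □

**Definition 2.3** ([3, 13]). Let $T_i$ be $t_i$-strictly pseudo-contractive, $T_i'=t_iI+(1-t_i)T_i$, and $\zeta_i\in(0,1)$. Set
$$U_{n,n+1}=I,\qquad U_{n,i}=\zeta_iT_i'U_{n,i+1}+(1-\zeta_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.$$

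**Lemma 2.2.** *There are constants $c_i>0$ such that, for $n\ge i$, $u\in C$ and $p\in\bigcap_jF(T_j)$,*
$$\|u-W_nu\|^2+\|u-T_iu\|^2\le c_i\big(\|u-p\|^2-\|W_nu-p\|^2\big).$$

*Proof.* Put $d_j=\|u-p\|^2-\|U_{n,j}u-p\|^2$ and $h_j=\|T_j'U_{n,j+1}u-u\|$, with $h_{n+1}=0$. Expanding the square gives $d_j\ge\zeta_jd_{j+1}+\zeta_j(1-\zeta_j)h_j^2$. Since $d_{n+1}=0$,
$$d_1\ge\sum_{j\le n}\zeta_1\cdots\zeta_j(1-\zeta_j)h_j^2.$$
It remains to note that $\|u-W_nu\|\le h_1$ and $(1-t_i)\|u-T_iu\|=\|u-T_i'u\|\le h_i+h_{i+1}$. □

Now fix $\{\vartheta_n\}\subset(0,1)$. An *interval* is a nonempty finite set of consecutive positive integers. For a sequence $w$ and a set $K$, write $w(K)=\sum_{n\in K}w_n$.

**Definition 2.4.** A *window* is an interval $K$ with $\vartheta(K)\le1$. A bounded sequence $a_n\ge0$ is *negligible* if $\sum_{n\in K}\vartheta_na_n\to0$ as $\min K\to\infty$ over windows $K$. A *heavy family* is a sequence of sets $G_k$, contained in pairwise disjoint windows $K_k$, with $\inf_k\vartheta(G_k)>0$.

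A bounded nonnegative sequence fails to be negligible exactly when it is bounded away from zero on some heavy family.

**Definition 2.5.** For $w=\{w_n\}\subset[0,2]$, let
$$\ell_n=\min\Big\{\ell\in\mathbb N:\ \ell\sum_{|j-n|\le\ell}w_j\ge1\Big\},\qquad N_n=\{j\in\mathbb N:|j-n|\le\ell_n\},$$
$$\rho_n(w)=\min\{1,\ \ell_n\vartheta(N_n)\}.$$
If $w\equiv0$, put $\rho_n(w)=1$.

(i) $w$ *controls* $\vartheta$ if $\{\rho_n(w)\}$ is negligible.

(ii) $w$ *outweighs* $\vartheta$ if, for each $h>0$, we have $w(K)\to\infty$ as $\min K\to\infty$ over intervals with $\vartheta(K)\ge h$.

Either property forces $\vartheta_n\to0$. To see this, take $K=\{n\}$ and note that $\rho_n(w)\ge\vartheta_n$.

The next lemma is an averaged form of Xu's lemma [14].

**Lemma 2.3.** *Let $\sum\vartheta_n=\infty$, $c\in(0,1]$ and $0\le a_{n+1}\le(1-c\vartheta_n)a_n+\vartheta_nb_n$, where $\{b_n\}$ is negligible. Then $a_n\to0$.*

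*Proof.* Cut $\mathbb N$ into consecutive intervals $[m_k,m_{k+1})$, each as short as possible with $\vartheta$-mass at least one. Each is a union of two windows. Hence $a_{m_{k+1}}\le e^{-c}a_{m_k}+o(1)$, and $a_n\le a_{m_k}+o(1)$ for $m_k\le n<m_{k+1}$. □

We also need a version of the Hardy–Littlewood maximal inequality.

**Lemma 2.4.** *Let $E_n\ge0$ satisfy $E(K)\le M(1+\vartheta(K))$ for all intervals $K$. Every heavy family $\{G_k\}$ contains a heavy family $G_k'\subset G_k$ such that, for some constant $\Lambda$,*
$$E(K)\le\Lambda\vartheta(K)\quad\text{whenever the interval $K$ meets some }G_k'.$$

*Proof.* Take $\Lambda\ge2M$ and call an interval $K$ bad if $E(K)>\Lambda\vartheta(K)$. A bad interval has $\vartheta(K)<1$.

Let $X_k$ consist of the points of $G_k$ lying in bad intervals. A minimal cover of $X_k$ by bad intervals covers no point more than twice. Its union with $K_k$ is an interval of $\vartheta$-mass at most $3$. Therefore $\vartheta(X_k)\le8M/\Lambda$. Take $\Lambda$ large and $G_k'=G_k\setminus X_k$. □

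**Lemma 2.5.** *If $w$ does not control $\vartheta$, then there are $h,M>0$, disjoint windows $K_k$, and sequences $a^k:\mathbb N\to[0,1]$ such that*
$$\sum_{n\in K_k}\vartheta_na^k_n\ge h,\qquad\sum_n\big[(a^k_{n+1}-a^k_n)^2+w_n(a_n^k)^2\big]\le M.\tag{2.1}$$

*Proof.* There is a heavy family $G_k\subset K_k$ on which $\rho_n(w)\ge\varepsilon>0$. If $w\equiv0$, take $a^k\equiv1$. Otherwise fix $k$, and call the second sum in (2.1) the energy.

The minimality of $\ell_m$ gives $\sum_{|j-m|<\ell_m}w_j\le2/\ell_m$. For $\ell_m=1$ this is just $w_m\le2$. Thus the tent
$$\phi_m(j)=\max\{0,\ 1-|j-m|/\ell_m\}$$
has energy at most $4/\ell_m$.

Choose points of $G_k$ successively, each at distance greater than $\ell_m/2$ from every previously chosen point $m$, until this is no longer possible. Let $P$ be the resulting set and put $a^k=\max_{m\in P}\phi_m$. Then $a^k\ge1/2$ on $G_k$, which gives the first inequality. The energy of $a^k$ is at most $4\sum_{m\in P}1/\ell_m$.

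To bound this sum, run through $P$ in order of increasing $\ell_m$. Keep $m$ if $N_m$ is disjoint from the intervals already kept. Every $m\in P$ can then be assigned to a kept point $m_0$ with $\ell_{m_0}\le\ell_m$ and $N_m\cap N_{m_0}\neq\emptyset$.

Fix $m_0$, and put $\ell=\ell_{m_0}$. The points assigned to $m_0$ with $2^j\ell\le\ell_m<2^{j+1}\ell$ lie within $3\cdot2^j\ell$ of $m_0$ and are more than $2^{j-1}\ell$ apart. There are at most $13$ of them. Summing over $j\ge0$, the points assigned to $m_0$ contribute at most $26/\ell_{m_0}$.

The kept intervals are disjoint, at most two of them are not contained in $K_k$, and each satisfies $1/\ell_{m_0}\le\vartheta(N_{m_0})/\varepsilon$. So the energy is at most $104(2+1/\varepsilon)$. □

**Example 2.1.** Let $\vartheta_n\to0$.

(i) If $w_n/\vartheta_n\to\infty$, then $w$ controls $\vartheta$. Otherwise (2.1) would give $h^2\le\sum_{n\in K_k}\vartheta_n(a_n^k)^2\to0$.

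(ii) If $w_n\ge c>0$ on an infinite set with bounded gaps, then $\{\ell_n\}$ is bounded, so $w$ controls $\vartheta$.

(iii) Let $\vartheta_n=1/(n+1)$, and let $w$ be the indicator of $\{\lfloor j^s\rfloor:j\in\mathbb N\}$, where $s>1$. Then $w$ outweighs $\vartheta$ for every $s$, but controls $\vartheta$ exactly when $s<2$.

Indeed, an interval starting at $n$ with $\vartheta$-mass at least $h$ ends no earlier than $e^hn-1$, which gives the first claim. The gaps near $n$ have order $n^{1-1/s}$, and $\ell_n\vartheta(N_n)$ has order $\ell_n^2/n$. This tends to zero if $s<2$. If $s\ge2$, it is bounded below on the middle thirds of the gaps, and these carry a fixed share of the mass of the windows $[n,2n]$ for large $n$.

## 3. Main Results

Fix constants $\kappa_i,t_i\in[0,1)$ and $\zeta_i\in(0,1)$, and parameters satisfying:

$(C_1)$ $\lambda_n>0$, $\vartheta_n\in(0,1)$, $\beta_n,\delta_n,\alpha_{n,i}\in[0,1]$, $\sum_{i\le n}\alpha_{n,i}=1$, and $\alpha_{n,i}=0$ for $i>n$;

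$(C_2)$ $\xi_n\ge0$, $\sup_n\xi_n<2$, and $\kappa:=\sup_n\delta_n\sum_{i\le n}\alpha_{n,i}/(1-\kappa_i)<1$;

$(C_3)$ $\theta_n$ is chosen by a rule ensuring $|\theta_n|\|x_n-x_{n-1}\|\le\tau_n$, where $\{\tau_n\}$ is given and $\tau_n/\vartheta_n\to0$.

A problem is *admissible* if:

- $A$ is bounded and linear, $B_1,B_2$ are maximal monotone, and $\operatorname{dom}B_1\subset C$;
- each $T_i:C\to C$ is $t_i$-strictly pseudo-contractive;
- each $S_i:C\to CB(C)$ is $\kappa_i$-demicontractive and satisfies the endpoint condition;
- $f:H_1\to H_1$ is a contraction with constant $\tau\in[0,1)$;
- $\Omega\ne\emptyset$, and the problem is jointly demiclosed.

Then $\Omega$ is closed and convex. The unique fixed point $x^*$ of $P_\Omega f$ is the unique point of $\Omega$ with
$$\langle f(x^*)-x^*,p-x^*\rangle\le0\qquad\forall p\in\Omega.\tag{3.1}$$
We say that (1.3) *solves* the problem if $x_n\to x^*$ for all $x_0,x_1\in H_1$ and all selections $z_{n,i}\in S_iy_n$.

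**Theorem 3.1.** *Assume $(C_1)$–$(C_3)$, and consider the condition*

$(\mathrm K)$ *$\sum_n\vartheta_n=\infty$, and each sequence in (1.5) controls $\vartheta$.*

*(i) If $(\mathrm K)$ holds, then (1.3) solves every admissible problem.*

*(ii) If $\liminf\delta_n>0$ and (1.3) solves every admissible problem, then $(\mathrm K)$ holds.*

**Remark 3.1.** The hypotheses of [3, Theorem 3.1] include (1.4) and $\vartheta_n\to0$, and they give $\sup_n\delta_n<1-\sup_i\kappa_i$. By Example 2.1(ii), that theorem is a special case of (i), up to the starting index. Condition $(C_2)$ also permits $\sup_i\kappa_i=1$.

As another special case, suppose $\liminf\delta_n>0$, and set $\alpha_{n,i}=1$ when $2^{i-1}$ is the largest power of two dividing $n$. Example 2.1(ii) applies to these weights, and only one multivalued mapping is evaluated per iteration.

*Proof.* Steps 1–4 prove (i), and Steps 5–6 prove (ii). The letter $M$ denotes constants independent of $n$ and $k$.

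**Step 1. One-step inequalities.**

Put $s_n=v_n-\gamma_nA^*r_n$ and $\bar u_n=(1-\beta_n)u_n+\beta_nW_nu_n$. Note that $y_n,u_n\in C$.

If $Ap\in B_2^{-1}0$, then $\langle r_n,Av_n-Ap\rangle\ge\|r_n\|^2$. In particular $r_n\ne0$ implies $A^*r_n\neq0$, so $\gamma_n$ is well defined. Its definition gives
$$\|s_n-v_n\|^2=\xi_n\gamma_n\|r_n\|^2,\qquad \xi_n\|r_n\|^2\le\|A\|^2\gamma_n\|r_n\|^2.\tag{3.2}$$
Consequently,
$$\|s_n-p\|^2\le\|v_n-p\|^2-(2-\xi_n)\gamma_n\|r_n\|^2\qquad(Ap\in B_2^{-1}0).\tag{3.3}$$
Firm nonexpansiveness gives
$$\|y_n-p\|^2\le\|s_n-p\|^2-\|s_n-y_n\|^2\qquad(p\in B_1^{-1}0).\tag{3.4}$$

For $p\in F(S_i)$, the endpoint condition gives $\|z_{n,i}-p\|\le d_H(S_iy_n,S_ip)$. Demicontractivity then yields
$$2\langle z_{n,i}-y_n,y_n-p\rangle\le-(1-\kappa_i)\|z_{n,i}-y_n\|^2.$$
Let $\Sigma_n=\delta_n\sum_{i\le n}\alpha_{n,i}(1-\kappa_i)\|z_{n,i}-y_n\|^2$. By the Cauchy–Schwarz inequality,
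$$\|u_n-y_n\|^2\le\Big(\delta_n\sum_{i\le n}\frac{\alpha_{n,i}}{1-\kappa_i}\Big)\Sigma_n\le\kappa\Sigma_n.\tag{3.5}$$
Hence
$$\|u_n-p\|^2\le\|y_n-p\|^2-(1-\kappa)\Sigma_n\qquad\Big(p\in\bigcap_iF(S_i)\Big).\tag{3.6}$$
Finally, for $i\le n$ and $p\in\bigcap_jF(T_j)$, convexity and Lemma 2.2 give
$$\|\bar u_n-p\|^2\le\|u_n-p\|^2-\frac{\beta_n}{c_i}\big(\|u_n-W_nu_n\|^2+\|u_n-T_iu_n\|^2\big).\tag{3.7}$$

**Step 2. Boundedness and energy estimates.**

Step 1 gives $\|\bar u_n-x^*\|\le\|x_n-x^*\|+\tau_n$. Thus
$$\|x_{n+1}-x^*\|\le(1-(1-\tau)\vartheta_n)\|x_n-x^*\|+\vartheta_n\Big(\|f(x^*)-x^*\|+\sup_j\frac{\tau_j}{\vartheta_j}\Big).$$
By induction $\{x_n\}$ is bounded. Hence, for some $M_0$,
$$\|v_n-x_n\|+\|x_{n+1}-\bar u_n\|\le M_0\vartheta_n.\tag{3.8}$$

Define
$$E_n=\|v_n-x^*\|^2-\|\bar u_n-x^*\|^2+\vartheta_n>0.$$
By (3.8), $E_n\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+M\vartheta_n$. Therefore
$$E(K)\le M(1+\vartheta(K))\quad\text{for every interval }K.\tag{3.9}$$
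Each of the terms subtracted in (3.3), (3.4), (3.6) and (3.7) is at most $E_n$. Together with (3.2), (3.5) and (3.8), this gives
$$\|x-x_n\|^2\le ME_n\quad\text{for }x\in\{v_n,s_n,y_n,u_n,\bar u_n,x_{n+1}\}.\tag{3.10}$$

Attach the weight $\xi_n\min\{1,\lambda_n^2\}$ to $R_0$, the weight $\delta_n\alpha_{n,i}$ to $R_{S_i}$, and the weight $\beta_n$ to every $R_{T_i}$. By Step 1 and Lemma 2.1, each of
$$\xi_n\min\{1,\lambda_n^2\}\|(I-J_1^{B_2})Av_n\|^2,\qquad\min\{1,\lambda_n^2\}\|s_n-J_1^{B_1}s_n\|^2,$$
$$\delta_n\alpha_{n,i}R_{S_i}(y_n)^2,\qquad\beta_nR_{T_i}(u_n)^2$$
is at most a constant times $E_n$. The constant may depend on $i$, and it can absorb the finitely many indices $n<i$. By Lipschitz continuity and (3.10), every residual $R$ and its weight $w$ therefore satisfy
$$w_nR(x_n)^2\le M_RE_n\qquad(n\in\mathbb N).\tag{3.11}$$

**Step 3. A reduction.**

We claim that $x_n\to x^*$ if $\sum\vartheta_n=\infty$ and the following holds:

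$(*)$ for every heavy family $\{G_k\}$ there are $n_k\in G_k$ such that $\{x_{n_k+1}\}$ has a weak cluster point in $\Omega$.

Let $b_n=\max\{0,\langle f(x^*)-x^*,x_{n+1}-x^*\rangle\}$. By $(*)$ and (3.1), this sequence is not bounded away from zero on any heavy family. So it is negligible. Moreover,
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|\vartheta_n(f(x_n)-f(x^*))+(1-\vartheta_n)(\bar u_n-x^*)\|^2+2\vartheta_nb_n\\
&\le(1-(1-\tau)\vartheta_n)\|x_n-x^*\|^2+\vartheta_n\big(2b_n+M\tau_n/\vartheta_n\big).\end{aligned}$$
Lemma 2.3 proves the claim.

**Step 4. Condition $(\mathrm K)$ implies $(*)$.**

Given a heavy family, take $G_k'$ and $\Lambda$ from Lemma 2.4. Enumerate the sequences (1.5) as $w^1,w^2,\dots$. The sequence $\bar\rho_n=\sum_j2^{-j}\rho_n(w^j)$ is negligible, so we can choose $n_k\in G_k'$ with $\bar\rho_{n_k}\to0$.

Fix a residual $R$ with weight $w$. Let $n=n_k$, with $k$ so large that $\rho_n(w)<1$. Since $w(N_n)\ge1/\ell_n$, summing (3.11) over $N_n$ gives some $j\in N_n$ with
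$$R(x_j)^2\le M_R\ell_nE(N_n).$$
By (3.10) and the Cauchy–Schwarz inequality, $\|x_j-x_n\|^2\le M\ell_nE(N_n)$. On the other hand,
$$\ell_nE(N_n)\le\Lambda\ell_n\vartheta(N_n)=\Lambda\rho_n(w).$$
Since $R$ is Lipschitz, $R(x_{n_k})\to0$.

This holds for all residuals along the same sequence $\{n_k\}$. By joint demiclosedness, every weak cluster point of $\{x_{n_k}\}$ lies in $\Omega$. Also $\|x_{n_k+1}-x_{n_k}\|^2\le M\Lambda\vartheta_{n_k}\to0$. This proves $(*)$, and hence (i).

**Step 5. Construction of a problem when $(\mathrm K)$ fails.**

Suppose first that $\sum\vartheta_n<\infty$, so that $\sum\tau_n<\infty$. On $\mathbb R$, take $B_1=B_2=0$, $A=S_i=T_i=I$ and $f=0$. Then $x^*=0$. For a sufficiently large $x_1$ and all $n\ge1$,
$$x_n\ge x_1\prod_{j=1}^\infty(1-\vartheta_j)-\sum_{j=1}^\infty\tau_j>0.$$
So the algorithm does not solve this problem.

Suppose next that some sequence $w$ in (1.5) does not control $\vartheta$. Take $K_k$ and $a^k$ from Lemma 2.5, and write $a_n=a_n^k$ for $n\in K_k$. Choose $\varepsilon_k\in(0,1)$ with
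$$\varepsilon_k\sum_{n\in K_k}(1+\lambda_n^2)\le1.$$
Let $V$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$. Define the linear operator $D$ by $De_0=e_0$ and $De_k=\varepsilon_ke_k$ for $k\ge1$. For $n\in K_k$, put
$$\omega_n=(\sin a_n)e_0+(\cos a_n)e_k,\qquad\omega_n^\perp=(\cos a_n)e_0-(\sin a_n)e_k,$$
$$\Pi_ny=(1-\varepsilon_k)\langle y,\omega_n\rangle\omega_n.$$
For all other $n$, put $\Pi_n=0$.

Consider the seminorm $\nu(y)=\sup_n\|\Pi_ny\|$. If $y\ne0$, then every $\|\Pi_ny\|$ is less than $\|y\|$, and $\limsup_n\|\Pi_ny\|\le(\sin1)\|y\|$. Hence $\nu(y)<\|y\|$. The mapping
$$Sy=\{z\in V:\|z\|\le\nu(y)\}$$
is therefore $d_H$-nonexpansive, with $F(S)=\{0\}$ and $S0=\{0\}$.

Let $H_1=H_2=V\times V$, and identify $C=V\times\{0\}$ with $V$. Start from the data
$$A=I,\quad B_1=N_C,\quad B_2=0,\quad S_j=S,\quad T_j=I,\quad f\equiv e_0.$$
Make one change, according to the sequence $w$:

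(a) if $w_n=\xi_n\min\{1,\lambda_n^2\}$, let $B_2(x,y)=(-Dy,Dx)$;

(b) if $w_n=\delta_n\alpha_{n,i}$, let $S_i=I-D$;

(c) if $w_n=\beta_n$, let $T_1=I-D$.

The operator in (a) is bounded and skew, hence maximal monotone. The mapping $I-D$ is nonexpansive. Since $D$ is injective, the vanishing of the residual of the changed constraint alone forces a weak limit to be $0$. Thus the problem is admissible, with $\Omega=\{0\}$.

Run (1.3) from $x_0=x_1=0$, selecting $z_{n,j}=\Pi_ny_n$ whenever $S_j=S$. The iterates stay in $V$, and
$$y_n=(I-L_n^1)v_n,\quad u_n=(I-L^2_n)y_n,\quad\bar u_n=(I-L^3_n)u_n,\quad x_{n+1}=\vartheta_ne_0+(1-\vartheta_n)\bar u_n.\tag{3.12}$$
The operators are as follows:

- $L_n^1=\xi_n\lambda_n^2D^2(I+\lambda_n^2D^2)^{-1}$ in case (a), and $L^1_n=0$ otherwise.
- $L_n^2=\delta_n[(1-\alpha_n)(I-\Pi_n)+\alpha_nD]$, where $\alpha_n=\alpha_{n,i}$ in case (b), and $\alpha_n=0$ otherwise.
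- $L_n^3=\beta_n\zeta_1(1-t_1)D$ in case (c), and $L_n^3=0$ otherwise.

They are self-adjoint and lie between $0$ and $bI$, where $b=\max\{1,\sup_n\xi_n\}<2$. For $n\in K_k$,
$$\langle L_n^j\omega_n,\omega_n\rangle\le w_na_n^2+2\varepsilon_k(1+\lambda_n^2).$$
So (2.1) gives
$$\sum_{n\in K_k}\langle L_n^j\omega_n,\omega_n\rangle\le M\qquad(j=1,2,3).\tag{3.13}$$

**Step 6. The sequence (3.12) does not converge strongly to $0$.**

Assume that it does. Then $v_n,y_n,u_n,\bar u_n\to0$, and (3.12) gives $\vartheta_n\to0$. In this step, $\sum$ means summation over $n\in K_k$, and limits of such sums are taken as $k\to\infty$.

We have $\|v_n\|^2\le\|x_n\|^2+o(\vartheta_n)$ and $\|x_{n+1}\|^2\le\|\bar u_n\|^2+2\vartheta_n\|x_{n+1}\|$. Telescoping gives $\sum(\|v_n\|^2-\|\bar u_n\|^2)\to0$. For a self-adjoint $L$ with $0\le L\le bI$,
$$\|Ly\|^2\le b\langle Ly,y\rangle,\qquad\|y\|^2-\|y-Ly\|^2\ge(2-b)\langle Ly,y\rangle.$$
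It follows that
$$\sum\big(\langle L_n^1v_n,v_n\rangle+\langle L^2_ny_n,y_n\rangle+\langle L^3_nu_n,u_n\rangle\big)\to0,\qquad\sum\|x_{n+1}-y_n\|^2\to0.\tag{3.14}$$

By (3.13), (3.14) and the Cauchy–Schwarz inequality for positive forms, $\sum|\langle v_n-\bar u_n,\omega_n\rangle|\to0$. Now
$$x_{n+1}-x_n=\vartheta_ne_0-\vartheta_n\bar u_n+(\bar u_n-v_n)+(v_n-x_n).$$
Since $\sin a\ge a/2$ on $[0,1]$, (2.1) yields
$$\sum\langle x_{n+1}-x_n,\omega_n\rangle=\sum\vartheta_n\sin a_n+o(1)\ge h/2+o(1).\tag{3.15}$$

We now show that the same sum tends to zero. For $y\in V$, the number $\langle y,\omega_n^\perp\rangle^2$ is bounded both by $\langle(I-\Pi_n)y,y\rangle$ and by $2\langle Dy,y\rangle+2a_n^2\|y\|^2$. Since $\delta_n\alpha_n\le w_n$,
$$\delta_n\langle y_n,\omega_n^\perp\rangle^2\le2\langle L_n^2y_n,y_n\rangle+2w_na_n^2\|y_n\|^2.$$
Using $\liminf\delta_n>0$, (2.1) and (3.14), we obtain
$$\sum\langle x_{n+1},\omega_n^\perp\rangle^2\to0.\tag{3.16}$$

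Write $K_k=[m,m']$ and $\Delta_n=a_{n+1}-a_n$ for $m\le n<m'$. Then
$$\omega_{n+1}-\omega_n=(\cos\Delta_n-1)\omega_n+(\sin\Delta_n)\omega_n^\perp.$$
Summation by parts bounds the left side of (3.15) by
$$\|x_m\|+\|x_{m'+1}\|+\sum_{n=m}^{m'-1}\big(\Delta_n^2\|x_{n+1}\|+|\Delta_n|\,|\langle x_{n+1},\omega_n^\perp\rangle|\big).$$
This tends to zero by (2.1), (3.16) and the Cauchy–Schwarz inequality. It contradicts (3.15), and (ii) follows. □

We turn to individually demiclosed problems. The comparison of two weak limits in the next proof follows an idea of Dye and Reich [15].

**Theorem 3.2.** *Assume $(C_1)$–$(C_3)$.*

*(i) If (1.3) solves every individually demiclosed admissible problem, then $\sum\vartheta_n=\infty$ and each sequence in (1.5) outweighs $\vartheta$.*

*(ii) Suppose that $\sup_i\kappa_i<1$ and that (1.4) holds, except possibly for one sequence $w$ among $\{\xi_n\},\{\delta_n\},\{\beta_n\}$. Then (1.3) solves every individually demiclosed admissible problem if and only if $\sum\vartheta_n=\infty$ and $w$ outweighs $\vartheta$.*

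*Proof.* (i) The first example in Step 5 gives $\sum\vartheta_n=\infty$. For a sequence $w$ in (1.5), use the data of Step 5 with $V=\mathbb R$, $e_0=1$, $D=I$ and $S=I$. This problem is individually demiclosed, $\Omega=\{0\}$, and
$$x_{n+1}=\vartheta_n+(1-\vartheta_n)(1-L_n)v_n,\qquad0\le L_n\le w_n.$$
If $x_n\to0$, then $x_{n+1}-x_n=\vartheta_n+o(\vartheta_n)+o(w_n)$. Summing over an interval $K$ gives $\vartheta(K)\le o(1)(1+w(K))$ as $\min K\to\infty$. Hence $w$ outweighs $\vartheta$.

(ii) Necessity follows from (i). For sufficiency we verify $(*)$.

Let $\{p_l\}$ be dense in $\Omega\cap\overline{\operatorname{span}}\{x^*,x_1,x_2,\dots\}$. By Step 1 and (3.8),
$$d_{n,l}:=\|x_n-p_l\|-\|x_{n+1}-p_l\|+M_0\vartheta_n\ge0.$$
The sum of $d_{n,l}$ over an interval $K$ is at most $\operatorname{diam}\{x_n\}+M_0\vartheta(K)$. So we may add $\sum_l2^{-l}d_{n,l}$ to $E_n$ without losing (3.9)–(3.11).

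Given a heavy family, apply Lemma 2.4 to this enlarged sequence and pick $n_k\in G_k'$. Let $K_k'$ be the shortest interval starting at $n_k$ with $w(K'_k)\ge1$. It exists because the hypotheses imply $\sum w_n=\infty$. Since $w(K'_k)\le3$ and $w$ outweighs $\vartheta$, we have $\vartheta(K_k')\to0$. Hence $E(K_k')\to0$.

Choose $j_k\in K_k'$ with $w_{j_k}>0$ and $E_{j_k}/w_{j_k}\le E(K_k')$. Along a subsequence, $x_{n_k}\rightharpoonup q$ and $x_{j_k}\rightharpoonup p$. Every weight in (1.5) is eventually at least a positive multiple of $w$. Thus (3.11) gives $p\in\Omega$.

Since $E_{n_k}\to0$, the estimates preceding (3.11) and individual demiclosedness show that $q\in B_1^{-1}0$. They also show that $q$ satisfies the constraints of the two steps not governed by $w$. By Step 1, neither those two steps nor $J^{B_1}_{\lambda_n}$ increases the distance to $q$. The remaining step has length at most $M\sqrt{w_nE_n}$, by (3.2), (3.5) or (3.7). Therefore
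$$\|x_{j_k}-q\|\le\|x_{n_k}-q\|+M\sqrt{3E(K_k')}+M_0\vartheta(K_k')=\|x_{n_k}-q\|+o(1).$$

The enlargement of $E_n$ gives $\|x_{j_k}-p_l\|-\|x_{n_k}-p_l\|\to0$ for every $l$. By density, the same holds with $p$ in place of $p_l$. Consequently,
$$\|x_{j_k}-q\|^2-\|x_{j_k}-p\|^2\le\|x_{n_k}-q\|^2-\|x_{n_k}-p\|^2+o(1).$$
The two sides tend to $\|p-q\|^2$ and $-\|p-q\|^2$, respectively. So $q=p\in\Omega$. Since $x_{n_k+1}-x_{n_k}\to0$ by (3.10), property $(*)$ holds. □

**Corollary 3.1.** *Assume $(C_1)$–$(C_3)$, and suppose that $w_n/\vartheta_n$ has a limit in $[0,\infty]$ for each $w$ in (1.5). The following are equivalent:*

*(i) (1.3) solves every admissible problem;*

*(ii) (1.3) solves every individually demiclosed admissible problem;*

*(iii) $\sum\vartheta_n=\infty$, and all these limits are infinite.*

*Proof.* Clearly (i) implies (ii). If $\sum\vartheta_n=\infty$ and $w_n=O(\vartheta_n)$, then $w$ does not outweigh $\vartheta$. So (ii) implies (iii) by Theorem 3.2(i). Finally, (iii) implies (i) by Example 2.1(i) and Theorem 3.1(i). □

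**Remark 3.2.** Let $\vartheta_n=(n+1)^{-a}$, $\lambda_n=n^{-b}$ and $\xi_n=n^{-c}$, with $a>0$ and $b,c\ge0$, and keep the other lower bounds in (1.4). For both classes of problems, the exact range of convergence is
$$2b+c<a\le1.$$
For irregular parameters the two classes differ. This is seen by taking $\{\xi_n\}$ from Example 2.1(iii) with $s\ge2$ and comparing Theorems 3.1(ii) and 3.2(ii).

## 4. Applications

Let $Q\subset H_2$ be nonempty, closed and convex. With $B_1=N_C$ and $B_2=N_Q$, problem (1.1) becomes the split feasibility problem $x\in C$, $Ax\in Q$. The resolvents in (1.3) are then $P_C$ and $P_Q$.

**Theorem 4.1.** *Assume $(C_1)$–$(C_3)$ and $\liminf\delta_n>0$. Then (1.3) solves every admissible problem of this form if and only if $\sum\vartheta_n=\infty$ and the sequences $\{\xi_n\}$, $\{\beta_n\}$ and $\{\delta_n\alpha_{n,i}\}_n$, $i\in\mathbb N$, control $\vartheta$.*

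*Proof.* The algorithm does not depend on $\lambda_n$, so take $\lambda_n=1$. Sufficiency is Theorem 3.1(i).

For necessity, note that $0=N_{H_2}$, so only case (a) of Step 5 needs a change. There take $B_2=N_Q$ with $Q=\{(x,Dx):x\in V\}$. Then $\Gamma=\{0\}$ and $L_n^1=\xi_nD^2(I+D^2)^{-1}$. The rest of Steps 5–6 is unchanged. □

Next let $B_j=\partial g_j$, where $g_1,g_2$ are proper, convex and lower semicontinuous. Then (1.1) is the split minimization problem, and the resolvents are proximal mappings. In this case the square on $\lambda_n$ disappears.

**Theorem 4.2.** *Assume $(C_1)$–$(C_3)$ and $\liminf\delta_n>0$. Then (1.3) solves every admissible problem of this form if and only if $\sum\vartheta_n=\infty$ and the sequences $\{\xi_n\min\{1,\lambda_n\}\}$, $\{\beta_n\}$ and $\{\delta_n\alpha_{n,i}\}_n$, $i\in\mathbb N$, control $\vartheta$.*

*Proof.* Let $p$ minimize $g$, let $y=\operatorname{Prox}_{\lambda g}x$, and put
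$$m_\lambda^g(x)=\|x-y\|^2+\lambda(g(y)-g(p)).$$
The subgradient inequality gives $\langle x-y,x-p\rangle\ge m^g_\lambda(x)$. The minimizing property of $\operatorname{Prox}_gx$ gives
$$m_\lambda^g(x)\ge\min\{1,\lambda\}\Big(\tfrac12\|x-y\|^2+g(y)-g(p)\Big)\ge\tfrac12\min\{1,\lambda\}\|x-\operatorname{Prox}_gx\|^2.$$
The terms subtracted in (3.3) and (3.4) can therefore be increased to $(2-\xi_n)\gamma_nm^{g_2}_{\lambda_n}(Av_n)$ and $m_{\lambda_n}^{g_1}(s_n)$, respectively. Thus (3.11) holds for $R_0$ with the weight $\xi_n\min\{1,\lambda_n\}$. Steps 3–4 prove sufficiency.

For necessity, let $g_1$ be the indicator function of $C$. In case (a) take $g_2(x,y)=\frac12\|Dx\|^2$, and otherwise take $g_2=0$. In case (a) we have $\Gamma=\{0\}$ and $L_n^1=\xi_n\lambda_nD^2(I+\lambda_nD^2)^{-1}$. So (3.13) holds with the new weight, and Step 6 applies. □

## 5. Numerical Example

**Example 5.1.** Let $H_1=H_2=\mathbb R^2$ and $C=\mathbb R\times\{0\}$, and take
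$$A=S_i=T_i=I,\qquad B_1=N_C,\qquad B_2(x,y)=(-y,x),\qquad f\equiv(1,0).$$
Then $\Omega=\{0\}$. Choose $\theta_n=0$, $\xi_n=1$, $\beta_n=\delta_n=1/2$, $\vartheta_n=1/(n+1)$, the weights $\alpha_{n,i}$ of Remark 3.1, and $x_1=(1,0)$. Identifying $C$ with $\mathbb R$, algorithm (1.3) reads
$$(n+1)x_{n+1}=1+\frac{nx_n}{1+\lambda_n^2}.$$
Induction gives the iterates exactly in three cases:

(I) If $\lambda_n=1$, then $x_n=(2-2^{1-n})/n$.

(II) If $\lambda_n^2=(\sqrt{n+1}+1)/\sqrt n-1$, so that $\lambda_n\sim n^{-1/4}$, then $x_n=n^{-1/2}$.

(III) If $\lambda_n=n^{-1/2}$, then $x_n=(n+1)/(2n)$.

TABLE 1. Values of $x_n$ from these formulas.

| $n$ | (I) | (II) | (III) |
|---|---|---|---|
| 1 | 1.0000 | 1.0000 | 1.0000 |
| 10 | 0.1998 | 0.3162 | 0.5500 |
| 100 | 0.0200 | 0.1000 | 0.5050 |
| 1000 | 0.0020 | 0.0316 | 0.5005 |

In case (I), the resolvent parameters obey the lower bound of [3]. In case (II) they do not, but $(\mathrm K)$ holds and the iterates converge to the solution. Case (III) lies on the boundary found in Remark 3.2. Its iterates converge to $1/2$, which is not a solution.

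## References

[1] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759–775.

[2] S. Suantai, P. Jailoka, A self-adaptive algorithm for split null point problems and fixed point problems for demicontractive multivalued mappings, Acta Appl. Math. 170 (2020), 883–901.

[3] S. Chen, Y. Wang, A self-adaptive inertial algorithm for solving split null point problems and common fixed point problems, Appl. Set-Valued Anal. Optim. 5 (2023), 49–68.

[4] V. Berinde, An inertial self-adaptive algorithm for solving split feasibility problems and fixed point problems in the class of demicontractive mappings, J. Inequal. Appl. 2024 (2024), 82.

[5] H.A. Abass, Inertial self-adaptive method for solving fixed point constraint split common null point problem, J. Nonlinear Model. Anal. 7 (2025), 1254–1273.

[6] Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, preprint, arXiv:2612.42517.

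[7] H. Khatibzadeh, S. Ranjbar, On the strong convergence of Halpern type proximal point algorithm, J. Optim. Theory Appl. 158 (2013), 385–396.

[8] A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, Optimization 66 (2017), 417–437.

[9] P. Tseng, On the convergence of the products of firmly nonexpansive mappings, SIAM J. Optim. 2 (1992), 425–434.

[10] K.T. Mynbaev, M.O. Otelbaev, Weighted Function Spaces and the Spectrum of Differential Operators, Nauka, Moscow, 1988.

[11] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978), 329–345.

[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[13] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001), 387–404.

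[14] H.K. Xu, An iterative approach to quadratic optimization, J. Optim. Theory Appl. 116 (2003), 659–678.

[15] J.M. Dye, S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, Nonlinear Anal. 18 (1992), 199–207.
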